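# A TOTAL VARIATION CRITERION FOR THE HAT MATRIX OF RANDOMLY PROJECTED INDEPENDENT COMPONENT DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random projection tests for high-dimensional regression rest on the idea that projected covariates behave like Gaussian ones. We determine when this holds for the entire hat matrix. The covariates are an arbitrary linear image of independent components, each with bounded moments and a density part bounded below on an interval. The projection dimension is proportional to the sample size $n$, and each component has polynomially small leverage in the projection. Under these conditions, the hat matrix approaches its Gaussian counterpart in total variation if and only if two classical measures of multivariate skewness and Mardia's excess kurtosis are all $o(\sqrt n)$. It suffices that the squared leverages sum to $o(\sqrt n)$. The projected F-test is then asymptotically valid for arbitrary nonzero errors independent of the design. With normal errors, it is also asymptotically most powerful invariant against local alternatives. For skewed components and invertible loadings, this optimality fails when the sum has larger order than $\sqrt n$.

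**Key words and phrases:** High-dimensional inference, invariant test, multivariate kurtosis, random projection, total variation.

## 1. Introduction

Regression problems with far more covariates than observations are common in genomics and elsewhere, and the classical F-test cannot be computed for them. Consider the model

$$y_i=x_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with $x_i\in\mathbb R^p$, and the problem of testing $H_0:\beta=0$ against $H_1:\beta\ne0$.

Following Lopes, Jacob and Wainwright (2011), Li, Kim and Wei (2020) and Liu, Zhao and Huang (2023) project the covariates randomly to a dimension $k$ proportional to $n$ and apply the F-test there. The last paper uses the model of Bai and Saranadasa (1996), in which $x_i$ is a linear image of $m$ latent components. Its guiding principle, taken from Diaconis and Freedman (1984), is that projected data are nearly Gaussian. From this it obtains the limiting null law and the local power of one statistic. If the principle held for the whole projected regression, then all of exact normal theory would become available, including its optimality theorems.

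Earlier results do not give this. Reeves (2017), Steinberger and Leeb (2018) and Arnese and Lacker (2026) study projections of a single random vector. Steinberger (2016) and Anatolyev and Yaskov (2017) treat particular functions of a large hat matrix. Chételat and Wells (2019) give total variation approximations for Gram matrices with Gaussian entries. The closest result known to us is the entropic central limit theorem for projections of Bubeck and Ganguly (2018, Theorem 3). Summed over $n$ rows with $k\asymp n$, its bound can tend to zero only if $m\gg n^3$.

That order cannot be improved in general for the projected design itself. If each projected coordinate is a normalized sum of its own $m/k$ skewed components, the sum of the cubes of all entries detects non-normality when $m\ll n^3$. A regression test, however, uses only the column space of the design.

In this paper we show that passing to the column space hides almost all non-normality. We assume moment and smoothness conditions and that no component has large leverage. We then prove that exactly three obstructions remain: the skewness and kurtosis of Mardia (1970) and the skewness of Móri, Rohatgi and Székely (1993). The criterion is necessary and sufficient, holds conditionally on the projection matrix, and puts no further condition on the covariance spectrum. For isotropic covariates with nonzero excess kurtosis and a normal projection, the threshold is $p\asymp n^{3/2}$. Because the approximation is in total variation, it lets us compare the F-test with every invariant competitor.

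The proof combines the cumulant expansion of random matrix theory (Lytova and Pastur (2009)) with identities that express rotation invariance. These are analogues of the Schwinger–Dyson equations in Collins, Guionnet and Maurel-Segala (2009). We iterate them and track two norms, one of which stops the iteration while the other bounds the terms that survive. Contractions of tensors also underlie the study of low-degree invariant tests by Kunisky, Moore and Wein (2024). Our smoothing step uses the splitting method, as in Bally and Caramellino (2016).

Section 2 sets up the test statistic. Section 3 states the main results, and Section 4 extends the approximation to partial regression coefficients. Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Test Statistic

Let $x_i=\Gamma z_i$, where $\Gamma$ is $p\times m$ and $z_i=(z_{i1},\dots,z_{im})^\top$. Write $X=Z\Gamma^\top$ for the design and $\Sigma=\Gamma\Gamma^\top$. Given a $p\times k$ matrix $P$, let $H$ be the orthogonal projection onto the column space of $XP$. The projected F-statistic is

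$$F_n=\frac{y^\top Hy/k}{y^\top(I-H)y/(n-k)},$$

and the test rejects when $F_n$ exceeds the upper $\alpha$-quantile of the $F_{k,n-k}$ law.

We condition on $P$, so it may be normal, sparse or deterministic. We also omit the intercept. The centered hat matrix is a function of $H$, so the upper bounds in Theorems 1, 2 and 5 also apply to the centered statistics.

Let $V$ be an $m\times k$ matrix whose orthonormal columns span the column space of $\Gamma^\top P$, and let $v_j^\top$ be its $j$th row. The *leverage* of component $j$ is $\ell_j=\|v_j\|^2$, so that $\sum_j\ell_j=k$. Put

$$\ell_*=\max_j\ell_j,\qquad \Delta=n^{-1/2}\sum_j\ell_j^2.$$

The whitened projected covariates are $\xi_i=V^\top z_i$. They form the rows of $\Xi=ZV$, and $H$ projects onto the column space of $\Xi$.

A superscript $G$ indicates that $Z$ has been replaced by a standard normal matrix. Thus $H^G$ is uniformly distributed over the projections of rank $k$, whatever $\Gamma$ and $P$ are.

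## 3. Main Results

### 3.1. Asymptotic null distribution

**Assumption 1.** *The $z_{ij}$ are independent, the vectors $z_i$ are identically distributed, $Ez_{ij}=0$, $Ez_{ij}^2=1$, and $E|z_{ij}|^q\le C_q$ for every $q$. For some $c_0>0$, the law of each $z_{ij}$ dominates $c_0$ times Lebesgue measure on an interval of length $c_0$.*

**Assumption 2.** *The matrix $\Gamma^\top P$ has rank $k$, and $k/n\to\rho\in(0,1)$.*

**Assumption 3.** *For a fixed $\tau\in(0,1/2]$, we have $\ell_*\le n^{-\tau}$.*

The dimensions $p,m$, the matrices $\Gamma,P$ and the component laws may all depend on $n$. Bounds are asserted for large $n$, and $c,C$ denote positive constants that depend only on the constants in the hypotheses.

Let $\kappa_{qj}$ be the $q$th cumulant of $z_{ij}$. Define

$$\begin{aligned}
\delta_1&=n^{-1/2}E(\xi_1^\top\xi_2)^3=n^{-1/2}\Big\|\sum_j\kappa_{3j}v_j^{\otimes3}\Big\|^2,\\
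\delta_2&=n^{-1/2}\big\|E(\|\xi_1\|^2\xi_1)\big\|^2=n^{-1/2}\Big\|\sum_j\kappa_{3j}\ell_jv_j\Big\|^2,\\
\delta_3&=n^{-1/2}\big|E\|\xi_1\|^4-k(k+2)\big|=n^{-1/2}\Big|\sum_j\kappa_{4j}\ell_j^2\Big|,
\end{aligned}$$

and $\delta=\delta_1+\delta_2+\delta_3$. Apart from the factor $n^{-1/2}$, these are Mardia's skewness, the Móri–Rohatgi–Székely skewness, and Mardia's absolute excess kurtosis of the projected covariate.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

(i) $d_{TV}(H,H^G)\le C\min\{\delta+n^{-\tau},\ \Delta+n^{-1/2}\}$.

(ii) *$d_{TV}(H,H^G)\to0$ if and only if $\delta\to0$. If $\delta\to\infty$, then $d_{TV}(H,H^G)\to1$.*

We always have $\delta\le C\Delta$, by (S.6) below. If the components share a fixed law with nonzero excess kurtosis $\kappa_4$, then $\delta_3=|\kappa_4|\Delta$, and the criterion becomes

$$\sum_j\ell_j^2=o(\sqrt n).$$

If the third and fourth cumulants vanish, Assumptions 1–3 alone give convergence.

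**Corollary 1.** *Suppose Assumptions 1–3 and $H_0$ hold. Let $\epsilon$ be any almost surely nonzero random vector independent of $X$. Then the total variation distance between the law of $F_n$ and $F_{k,n-k}$ obeys the bound in Theorem 1(i). For any number of such response vectors, jointly independent of $X$, the same bound compares the joint law of their F-statistics with its Gaussian-design counterpart.*

The errors may therefore be dependent, heteroscedastic or without moments, and the bound does not grow with the number of responses.

Assumption 3 cannot simply be deleted. Suppose $\ell_1=1$ and $P(z_{i1}=0)$ is a constant larger than $\rho$. With probability tending to one, the range of $H$ then contains a nonzero vector with at least $k$ zero entries. For $H^G$ this has probability zero.

### 3.2. Asymptotic power and optimality

**Assumption 4.** *The error vector is $N(0,\sigma^2I)$ and independent of $X$, and $\beta^\top\Sigma\beta\le C_0\sigma^2n^{-1/2}$.*

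Signals of this order give the F-test nontrivial power when the projection retains a fixed fraction of them (Liu, Zhao and Huang (2023, Theorem 2)). The direction of $\beta$ is unrestricted.

**Theorem 2.** *Under Assumptions 1–4,*

$$d_{TV}\{(y,H),(y^G,H^G)\}\le C(\Delta^{1/2}+n^{-1/4}).$$

Call a test *invariant* if it depends on the data only through $(y/\|y\|,H)$. Such a test ignores the units of the response and the basis chosen for the projected covariates.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and the errors are $N(0,\sigma^2I)$ and independent of $X$.*

(i) *Let $\Delta\to0$. The power of any invariant test of size at most $\alpha+o(1)$ is at most that of the projected F-test plus $o(1)$, uniformly over the alternatives in Assumption 4.*

(ii) *Let $\Gamma$ be square and invertible, and let $n^{-1/2}\sum_j\kappa_{3j}^2\ell_j^2\to\infty$. There are alternatives satisfying Assumption 4 against which the power of the F-test tends to $\alpha$, while an invariant test with size tending to zero has power tending to one.*

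For components with a fixed skewed law, the condition in (ii) is $\Delta\to\infty$. The better test correlates the response with quadratic forms in the projected covariates.

### 3.3. Normal random projections

Let $o_1,o_2,\dots\in\mathbb R^m$ be orthonormal right singular vectors of $\Gamma$ for its nonzero singular values. Define

$$r=\max\Big\{\frac{\operatorname{tr}\Sigma}{\|\Sigma\|},\ \frac1{\max_{a,j}o_{aj}^2}\Big\}.$$

Thus $r$ is large if the effective rank is large, whatever the loadings. It is also large if the loadings are spread out, whatever the spectrum.

**Lemma 1.** *Let $P$ have independent $N(0,1)$ entries, $\operatorname{rank}\Gamma\ge k$ and $\log m\le k$. Then $\ell_*\le Ck/r$ with probability at least $1-3e^{-k}$.*

On this event,

$$\frac{k^2}{m\sqrt n}\le\Delta\le\frac{Ck^2}{r\sqrt n}.$$

Under Assumptions 1–2 and the hypotheses of Lemma 1, the condition $r/n^{3/2}\to\infty$ therefore gives both Assumption 3 and $\Delta\to0$.

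For example, take $\Gamma=I_p$ with $n^{1+c}\le p\le e^k$, and a fixed component law with $\kappa_4\ne0$. Then $d_{TV}(H,H^G)\to0$ in probability if and only if $p/n^{3/2}\to\infty$. The distance tends to one in probability if $p/n^{3/2}\to0$.

### 3.4. Removing the kurtosis

Some procedures are also unchanged when individual observations are rescaled. Examples are statistics built on the standardization of Tyler (1987), and the event that given binary labels are separable by a hyperplane through the origin.

**Theorem 4.** *Suppose Assumptions 1–3 hold. Let $S$ be a statistic such that $S(DUA)=S(U)$ for all positive diagonal $D$ and invertible $A$. Then*

$$d_{TV}\{S(XP),S(X^GP)\}\le C(\delta_1+\delta_2+n^{-\tau}).$$

In the setting of Lemma 1, if the components have zero third moment, such statistics therefore need only $r\ge n^{1+c}$ for some $c>0$.

## 4. Testing Partial Regression Coefficients

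Write $X=(X_1,X_2)$ and $y=X_1\beta_1+X_2\beta_2+\epsilon$, where $X_1$ has $p_1$ columns, and consider $H_{\rm part}:\beta_2=0$. Let $P=\operatorname{diag}(I_{p_1},P_2)$, where $P_2$ has $k_2$ columns, and put $k=p_1+k_2$. Define $H$, $\ell_j$ and $\Delta$ from this $P$. Let $H_1$ be the hat matrix of $X_1$, and let $\Sigma_{22}$ be the covariance of a row of $X_2$. The test statistic is

$$F_{n,2}=\frac{y^\top(H-H_1)y/k_2}{y^\top(I-H)y/(n-k)}.$$

**Theorem 5.** *Suppose Assumptions 1–3 hold and $p_1,k_2\ge cn$.*

(i) *We have $d_{TV}\{(H_1,H),(H_1^G,H^G)\}\le C(\Delta+n^{-1/2})$. Under $H_{\rm part}$, the law of $F_{n,2}$ is within this distance of $F_{k_2,n-k}$, for every $\beta_1$ and all errors as in Corollary 1.*

(ii) *Suppose the errors are $N(0,\sigma^2I)$ and independent of $X$, and $\beta_2^\top\Sigma_{22}\beta_2\le C_0\sigma^2n^{-1/2}$. Then $((I-H_1)y,H_1,H)$ is within total variation distance $C(\Delta^{1/2}+n^{-1/4})$ of its Gaussian-design counterpart.*

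## 5. Conclusion

Under Assumptions 1–3, three scalar measures decide whether any function of the projected hat matrix can distinguish the design from a Gaussian one. When the squared leverages sum to $o(\sqrt n)$, the null theory and the local invariant optimality of the Gaussian model carry over to the projected F-test. Our results do not cover purely discrete components, leverages that decay more slowly than every power of $n$, or procedures that depend on the basis of the projected covariates.

## Supplementary Material

### S1. Interpolation and two identities

Take $\sigma=1$ and $\epsilon\sim N(0,I)$. Let $\theta=\Gamma^\top\beta$, so that $\|\theta\|^2\le C_0n^{-1/2}$. For statements about the design alone, take $\theta=0$.

Partition $\{1,\dots,k\}$ into one or two *blocks*, each of size at least $cn$. Two blocks are needed only for Theorem 5. Fix a measurable $\varphi$ with $|\varphi|\le1$ such that

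$$\varphi(a\Xi O,y)=\varphi(\Xi,y)$$

for all $a>0$ and all block-diagonal orthogonal $O$.

Let $W=(V,\theta)$ have rows $w_j^\top$. Then $\|w_j\|^2\le Cn^{-\tau}$ and $\sum_j\|w_j\|^2\le Cn$. With an independent standard normal $n\times m$ matrix $G$, set

$$Y_u=uZW+\sqrt{1-u^2}\,GW+(0,\epsilon),\qquad 0\le u\le1.$$

Our task is to bound $|E\varphi(Y_1)-E\varphi(Y_0)|$. Put $u_0=(1+n^{-10})^{-1/2}$. For $u\le u_0$, the matrix $Y_u$ has a nondegenerate Gaussian summand, and hence a smooth density $f$.

Let $T$ be an $n\times(k+1)$ matrix of indeterminates with rows $T_i=(t_i,s_i)$, where $t_i\in\mathbb R^k$. For a homogeneous polynomial $F(T)$, let $\|F\|$ be the Euclidean norm of its symmetric coefficient tensor. This is at most the norm of any other coefficient tensor of $F$. For general $F$, add the norms of the homogeneous parts. Then $\|FF'\|\le\|F\|\|F'\|$. Define

$$[F]=\int\varphi\cdot F(-\partial)f.$$

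For smooth $\varphi$, this is $E\{F(\partial)\varphi\}(Y_u)$. All polynomial degrees below are bounded in terms of $\tau$.

**Lemma S1.** *For $u\le u_0$, we have $|[F]|\le C\|F\|$. The same holds if one entry $z_{ij}$ is replaced by any constant. Moreover, $|E\varphi(Y_1)-E\varphi(Y_{u_0})|\le Cn^{-4}$.*

**Proof.** By Assumption 1, we may write

$$z_{ij}=\chi_{ij}(a_j+b_{ij})+(1-\chi_{ij})\tilde z_{ij}$$

with all variables independent. Here $a_j$ is a constant and $\chi_{ij}$ is Bernoulli with a fixed mean $c_1>0$. The density $h$ of $b_{ij}$ is a fixed rescaling of $\exp\{-1/(1-x^2)\}1_{|x|<1}$. For $q\ge1$, both $h$ and the normal density satisfy $\int h^{(q)}=0$ and $\int (h^{(q)})^2/h<\infty$.

Suppose that, conditionally on some variables, $Y_u=\mathcal B\omega+\text{constant}$. Assume that the coordinates of $\omega$ are independent, each with one of these two densities, and that $\mathcal B$ has a right inverse of norm at most $A$.

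Let $F$ be homogeneous of degree $d$, and let $\psi$ be smooth and compactly supported with $|\psi|\le1$. The chain rule gives $\{F(\partial)\psi\}(Y_u)=\tilde F(\partial_\omega)\{\psi(Y_u)\}$ with $\|\tilde F\|\le A^d\|F\|$. Integration by parts turns each monomial $\partial^\alpha$ into the weight $\pm\prod_e h_e^{(\alpha_e)}(\omega_e)/h_e(\omega_e)$. Weights whose multi-indices have different supports are orthogonal, and at most $2^d$ multi-indices share a support. By the Cauchy–Schwarz inequality, conditionally,

$$|E\{F(\partial)\psi\}(Y_u)|\le CA^d\|F\|.\tag{S.1}$$

The choice $\omega=(G,\epsilon)$ gives $A\le C$ for $u\le1/2$, and $A\le Cn^5$ for $u\le u_0$.

For $u\ge1/2$, consider the event $\mathcal G$ that $\sum_j\chi_{ij}v_jv_j^\top\succeq(c_1/2)I$ for every $i$. We use the matrix Chernoff bound (Tropp (2012)). It states that a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$ and with total mean $\mu I$, has an eigenvalue below $\mu/2$ with probability at most $ke^{-\mu/(8R)}$. Hence $P(\mathcal G^c)\le nk\exp(-cn^\tau)$.

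On $\mathcal G$, let $\omega$ consist of $\epsilon$ and those $b_{ij}$ with $\chi_{ij}=1$. This gives $A\le C$, even after one entry is removed, because $\ell_*\to0$. Since $n^{5d}P(\mathcal G^c)\to0$, we obtain $\|F(-\partial)f\|_{L^1}\le C\|F\|$. This proves the first two claims.

For the last claim, scale invariance lets us replace the first $k$ columns of $Y_{u_0}$ by $\Xi+n^{-5}GV$. Given $(Z,G)$, replacing its last column by $Z\theta+\epsilon$ shifts a standard normal vector by an amount of expected length $O(n^{-4})$. Finally, condition on $G$ and apply (S.1) with $u=d=1$ on $\mathcal G$. Removing the shift $n^{-5}GV$ then costs at most $Cn^{-5}E\|GV\|_F+2P(\mathcal G^c)\le Cn^{-4}$. ∎

Let $M=\lceil24/\tau\rceil+1$, so that

$$n\sum_j\|w_j\|^{M+1}\le Cn^{-10}.\tag{S.2}$$

The truncated cumulant generating function of $Y_u$ is

$$\Lambda(T)=\frac12\sum_i(\|WT_i\|^2+s_i^2)+\sum_{q=3}^M\frac{u^q}{q!}\sum_{i,j}\kappa_{qj}(w_j^\top T_i)^q.$$

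**Lemma S2.** *Let $u\le u_0$.*

(a) $\dfrac{d}{du}E\varphi(Y_u)=[\partial_u\Lambda]+O(n^{-10})$.

(b) *Suppose $\varphi$ is invariant under the linear flow $e^{xD}$, $x\in\mathbb R$, where $D$ has at most $2n$ nonzero entries, each equal to $\pm1$. Let $L=\sum_{\alpha,\gamma}D_{\alpha\gamma}T_\alpha\,\partial/\partial T_\gamma$, where $\alpha,\gamma$ index matrix entries. Then*

$$|[LF+F\,L\Lambda]|\le Cn^{-10}\|F\|.$$

**Proof.** Fix $(i,j)$, and let $\psi(x)$ be the value of $[F]$ when $z_{ij}$ is replaced by $x$. Changing $x$ translates the density. Hence $\psi^{(q)}$ is obtained by replacing $F$ with $(uw_j^\top T_i)^qF$, and Lemma S1 gives $|\psi^{(M)}|\le C\|w_j\|^M\|F\|$.

The cumulant expansion (Lytova and Pastur (2009, Proposition 3.1)) states that

$$Ez\psi(z)=\sum_{q=1}^M\frac{\kappa_q}{(q-1)!}E\psi^{(q-1)}(z)+O\big(E|z|^{M+1}\sup|\psi^{(M)}|\big).$$

Therefore

$$Ez_{ij}\psi(z_{ij})=\sum_{q=2}^M\frac{\kappa_{qj}}{(q-1)!}\big[(uw_j^\top T_i)^{q-1}F\big]+O(\|w_j\|^M\|F\|).\tag{S.3}$$

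For the entries of $G$ and $\epsilon$, the corresponding formula has only the term $q=2$ and no remainder.

For (a), differentiate $Y_u$ in $u$. The entry $z_{ij}$ contributes (S.3) with $F=w_j^\top T_i$. The entry $G_{ij}$ contributes $-u[(w_j^\top T_i)^2]$, which cancels the term $q=2$. Summing and using (S.2) proves (a).

For (b), write the coordinate $Y_\gamma$ as a linear combination of entries of $Z,G,\epsilon$. Then (S.2) and (S.3) give

$$\int\varphi\cdot F(-\partial)(Y_\gamma f)=[F\,\partial_\gamma\Lambda]+O(n^{-11}\|F\|).\tag{S.4}$$

Put $g=F(-\partial)f$. Both $g$ and $\|Y\|\|\nabla g\|$ are integrable, so invariance gives $\int\varphi\operatorname{div}(g\,DY)=0$. Also,

$$Y_\gamma g=F(-\partial)(Y_\gamma f)+(\partial_\gamma F)(-\partial)f.$$

Substitute this into the divergence and apply (S.4) to $T_\alpha F$. This proves (b). ∎

### S2. The expansion

For a block $J$, put $\Omega^J_{il}=n^{-1/2}\sum_{a\in J}t_{ia}t_{la}$.

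A *term* is a polynomial $F_c$ obtained by summing an array $c$ against a product of factors of the forms $\Omega^J_{il}$, $s_i$ and $t_{ia}$. The list of factor types is fixed, as is the block attached to each $\Omega$ or $t$ factor. The array has one entry for each choice of all row indices and all column indices. The factors $t_{ia}$ are called *legs*.

Let $|c|$ be the Euclidean norm of the array. The tensors $n^{-1/2}\sum_{a\in J}e_{ia}\otimes e_{la}$ are orthogonal for distinct ordered pairs $(i,l)$, and have norm at most one. Hence $\|F_c\|\le|c|$.

A *partial trace* of $c$ is formed by choosing disjoint pairs of legs, each pair within one block, and summing over a common column index for each pair. All row indices are retained. Let $|c|_\dagger$ be the largest norm of a partial trace, where the empty choice is allowed. For a term with $h$ legs, set

$$N(c)=n^{-h/4}|c|_\dagger.$$

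We have $|c\otimes c'|_\dagger\le|c|_\dagger|c'|_\dagger$. To see this, first trace the pairs internal to either array, and then apply the Cauchy–Schwarz inequality to the remaining pairs.

A *vertex* is a term of the form

$$\sum_is_i^b\sum_{a_1,\dots,a_g}K_{a_1\dots a_g}t_{ia_1}\cdots t_{ia_g}.$$

Its array $\gamma$ satisfies $|\gamma|=\sqrt n|K|$ and $N(\gamma)=n^{1/2-g/4}|K|_\dagger$. For $g\ge1$, let $\|K\|_{\rm op}$ be the largest norm obtained by contracting one index of $K$ with a unit vector. Then $|K|\le\sqrt k\|K\|_{\rm op}$.

**Lemma S3.** *Suppose that $\Lambda$ is a polynomial invariant under block rotations, plus a bounded number of vertices with $g\ge1$, $\|K\|_{\rm op}\le Cn^{-\tau/2}$ and $N(\gamma)\le C$. Then every term of bounded degree satisfies*

$$|[F_c]|\le CN(c)+Cn^{-9}|c|.$$

*If $c$ has an odd number of legs, $N(c)$ may be replaced by $\nu N(c)$. Here $\nu$ is the largest $N(\gamma)$ among the vertices with odd $g$.*

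**Proof.** A term without legs satisfies $|[F_c]|\le C|c|=CN(c)$, by Lemma S1.

Otherwise, let the first leg belong to block $J$, and write $F_c=\sum_{l}\sum_{a\in J}t_{la}F_{la}$. For $a,b\in J$, apply Lemma S2(b) to the polynomial $\sum_lt_{lb}F_{la}$ and the rotation generator

$$L_{ab}=\sum_i\Big(t_{ia}\frac{\partial}{\partial t_{ib}}-t_{ib}\frac{\partial}{\partial t_{ia}}\Big).$$

Sum over $a,b$, and use $\sum_bL_{ab}t_{lb}=(|J|-1)t_{la}$. With $\mathcal D_{la}=-\sum_{b\in J}t_{lb}L_{ab}$, this gives

$$[F_c]=\frac1{|J|-1}\sum_{l,a}\big[\mathcal D_{la}F_{la}+F_{la}\mathcal D_{la}\Lambda\big]+O(n^{-9}|c|).\tag{S.5}$$

The operator $\mathcal D_{la}$ obeys the product rule. It annihilates invariant polynomials, including all $\Omega$ and $s$ factors, and it annihilates legs outside $J$. For $b\in J$,

$$\mathcal D_{la}t_{ib}=\sqrt n\,\Omega^J_{il}1_{a=b}-t_{ia}t_{lb}.$$

So (S.5) expresses $[F_c]$ through a bounded number of new terms $c'$. If $c$ has $h$ legs, they are of four kinds.

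1. *The first leg is traced with another leg of $c$.* The array is this trace times $\sqrt n/(|J|-1)$, and it has $h-2$ legs. A single trace increases the norm by at most $\sqrt k$. Hence $|c'|\le C|c|$ and $N(c')\le CN(c)$.

2. *The first leg exchanges its column index with another leg of $c$.* Both $|c|$ and $N(c)$ are multiplied by $1/(|J|-1)$.

3. *The first leg is traced with a leg of a vertex $\gamma$.* The new term has $h+g-2$ legs. Its prefactor is $O(n^{-1/2})$, and the row index of the vertex contributes $\sqrt n$ to the norm. Hence $|c'|\le C\|K\|_{\rm op}|c|$, and
$$N(c')\le Cn^{-(h+g-2)/4}|c|_\dagger|K|_\dagger=CN(\gamma)N(c).$$

4. *The first leg exchanges its column index with a leg of a vertex $\gamma$.* Up to sign and the order of indices, $c'=c\otimes\gamma/(|J|-1)$. Hence $|c'|\le Cn^{-1/2}|K||c|\le C\|K\|_{\rm op}|c|$, and $N(c')\le CN(\gamma)N(c)$.

Every step multiplies $N$ by at most a constant. Steps 2–4 multiply the Euclidean norm by at most $Cn^{-\tau/2}$ and add at most $M$ legs. Step 1 removes two legs.

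Iterate (S.5). Stop a branch when it has no legs, or when it has used $\lceil18/\tau\rceil$ steps of kinds 2–4. The resulting tree has bounded size and bounded degrees. By Lemma S1, a leaf without legs contributes at most $CN(c)$, and any other leaf contributes at most $Cn^{-9}|c|$. The errors in (S.5) also total at most $Cn^{-9}|c|$.

Finally, the parity of the number of legs changes only when a vertex with odd $g$ is used. If $h$ is odd, every branch that ends without legs therefore gains a factor $\nu$. ∎

### S3. Proofs of the upper bounds

Expand each $w_j^\top T_i$ into its block parts and $\theta_js_i$. Since $V^\top V=I$, the only non-invariant quadratic part of $\Lambda$ is $\sum_is_i\,\theta^\top Vt_i$. Up to bounded coefficients, the vertices of $\Lambda$ and $\partial_u\Lambda$ thus have

$$K=\sum_j\kappa_{g+b,j}\,\theta_j^b\;v_j^{J_1}\otimes\cdots\otimes v_j^{J_g},$$

where $v_j^J$ is the restriction of $v_j$ to the block $J$. Here either $3\le g+b\le M$ or $g=b=1$. The case $g=b=1$ does not occur in $\partial_u\Lambda$.

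Because $\|V\|\le1$, for any numbers $x_j$ and any $g\ge1$,

$$\Big\|\sum_jx_j\,v_j^{J_1}\otimes\cdots\otimes v_j^{J_g}\Big\|^2\le\sum_jx_j^2\ell_j^{g-1}.\tag{S.6}$$

For $g\ge2$, contract one index of $K$ with a unit vector $x$ and use $\sum_j(v_j^\top x)^2=1$. Then (S.6) gives

$$\|K\|_{\rm op}^2\le C\max_j\theta_j^{2b}\ell_j^{g-2}\le Cn^{-\tau}.$$

For $g=1$, it gives $\|K\|_{\rm op}^2\le C\|\theta\|^2\le Cn^{-\tau}$. In particular, every vertex has $|\gamma|\le Cn$.

Applying (S.6) to the partial traces gives

$$N(\gamma)\le Cn^{1/2-g/4}\Big\{\Big(\sum_j\theta_j^{2b}\ell_j^{g-1}\Big)^{1/2}+\sum_j|\theta_j|^b\ell_j^{g/2}\Big\}.\tag{S.7}$$

The first summand is omitted when $g=0$. The second comes from complete traces and is omitted when $g$ is odd.

In each proof below, we check that all $N(\gamma)$ are bounded and apply Lemma S3 to the vertices of $\partial_u\Lambda$. We then integrate Lemma S2(a) over $[0,u_0]$ and use the last claim of Lemma S1. The additive errors total $O(n^{-4})$.

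**Proof of Theorems 1(i) and 5(i).** Take $\theta=0$, so that only $b=0$ occurs. For Theorem 5, choose $V$ so that its first $p_1$ columns span the first $p_1$ columns of $\Gamma^\top P$, and use blocks of sizes $p_1,k_2$. Functions of $(H_1,H)$ then have the required invariance.

For the bound in terms of $\Delta$, we may assume $\Delta\le1$. By (S.7), $N(\gamma)\le C\Delta^{1/2}$ for $g=3$. For $g\ge4$,

$$N(\gamma)\le Cn^{-1/2}\Big\{\Big(\sum_j\ell_j^2\Big)^{1/2}+\sum_j\ell_j^2\Big\}\le C(\Delta+n^{-1/2}).$$

The cubic vertices gain the factor $\nu\le C(\Delta^{1/2}+n^{-1/2})$. Hence $|[\partial_u\Lambda]|\le C(\Delta+n^{-1/2})$.

For the bound in terms of $\delta$, there is one block, and we may assume $\delta\le1$. By definition, $N(\gamma)\le C(\delta_1+\delta_2)^{1/2}$ for $g=3$. For $g=4$, the complete trace has absolute value $\sqrt n\,\delta_3$, so $N(\gamma)\le C(\delta_3+\ell_*)$. For $g\ge5$, (S.7) and $\sum_j\ell_j=k$ give $N(\gamma)\le C\ell_*$. Using the parity statement again, $|[\partial_u\Lambda]|\le C(\delta+n^{-\tau})$.

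Under $H_{\rm part}$, the statistic $F_{n,2}$ is unchanged when $y$ is replaced by $\epsilon$. The pair $(H_1^G,H^G)$ is a uniformly rotated pair of nested projections. For each fixed nonzero $\epsilon$, it therefore gives exactly the law $F_{k_2,n-k}$. ∎

**Proof of Corollary 1.** Adjoining the same independent responses to $H$ and $H^G$ does not change their distance. For fixed nonzero $y$, the ratio $y^\top H^Gy/\|y\|^2$ has the beta law with parameters $k/2$ and $(n-k)/2$. ∎

**Proof of Theorems 2 and 5(ii).** In Theorem 5(ii), we may take $\beta_1=0$, because $(I-H_1)X_1=0$. Assume $\Delta\le1$. Vertices with $b=0$ were bounded above. For $b\ge1$, (S.7) gives the following bounds.

| Vertex | Bound on $N(\gamma)$ |
|---|---|
| $g=0$, $b\ge3$ | $C\sqrt n\,\lVert\theta\rVert^3\le Cn^{-1/4}$ |
| $g=b=1$ | $Cn^{1/4}\lVert\theta\rVert\le C$ |
| $g=1$, $b\ge2$ | $Cn^{1/4}\lVert\theta\rVert^2\le Cn^{-1/4}$ |
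| $g\ge2$ | $C\lVert\theta\rVert\{1+(\sum_j\ell_j^2)^{1/2}\}\le C(n^{-1/4}+\Delta^{1/2})$ |

All are bounded, and the second does not occur in $\partial_u\Lambda$. The result follows from Lemma S3. ∎

**Proof of Theorem 4.** Take one block and $\theta=0$, and assume $\delta_1+\delta_2\le1$. Now $\varphi$ is also invariant under positive rescaling of each row of $\Xi$.

Write the quartic vertex as $\gamma^\circ+a\sum_i\|t_i\|^4$, choosing $a$ so that the symmetric tensor of $\gamma^\circ$ has zero complete trace. Then $|a|\le Ck^{-2}\sum_j\ell_j^2\le C\ell_*/n$. The subtracted tensor has norm at most $|a|k$, and its single trace has norm at most $C|a|k^{3/2}$. Hence $N(\gamma^\circ)\le C\ell_*$, and the operator norm bound is preserved.

Since $\sum_i\|t_i\|^4$ is rotation invariant, Lemma S3 applies with $\gamma^\circ$ in place of the quartic vertex. As before,

$$|[\partial_u\Lambda]|\le C(\delta_1+\delta_2+n^{-\tau})+C|a|\,\Big|\Big[\sum_i\|t_i\|^4\Big]\Big|.$$

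Apply Lemma S2(b) with $L=t_i^\top\partial/\partial t_i$ and $F=\|t_i\|^2-2$. We have $L\Lambda=\|t_i\|^2+R(t_i)$, where $R$ collects the degrees $3,\dots,M$. Summing over $i$ gives

$$\Big[\sum_i\|t_i\|^4\Big]=-\Big[\sum_i(\sqrt n\,\Omega_{ii}-2)R(t_i)\Big]+O(n^{-8}).$$

The polynomial $\sum_iR(t_i)$ is a bounded combination of vertices with $N\le C$ and of $an\sum_i\Omega_{ii}^2$. The latter is a term without legs, with $N\le C\sqrt n$. Inserting a factor $\Omega_{ii}$ changes neither $N$ nor the Euclidean norm of an array. By Lemma S3, the right side is therefore $O(n)$. Multiplying by $|a|$ gives $O(\ell_*)$. ∎

### S4. Proof of Theorem 1(ii)

Write $O_L(x)$ for a random variable whose $L^q$ norm is $O(x)$ for every fixed $q$. For a deterministic matrix $A$, both $z_1^\top Az_1-\operatorname{tr}A$ and $z_1^\top Az_2$ are $O_L(\|A\|_F)$ (Bai and Silverstein (2010, Lemma B.26)).

We first extract nearly isotropic quadratic forms from $H$. Let $k'=\lfloor cn\rfloor$ with $c$ small. Choose disjoint sets of rows $I_1,I_2$, of sizes $k-k'$ and $n_2=\lfloor(n-k)/2\rfloor$.

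Consider the vectors in the range of $H$ that vanish on $I_1$. Choose a basis $u^1,u^2,\dots$ of this space that is orthonormal for the form $n_2^{-1}\sum_{i\in I_2}u_i^2$, and put $Q_{il}=\sum_au_i^au_l^a$. If the form is degenerate, put $Q=0$. The matrix $Q$ does not depend on the basis, so it is a function of $H$.

**Lemma S4.** *There are an event $\mathcal E$ and a matrix $B$, both determined by the rows in $I_1\cup I_2$, with the following properties. We have $P(\mathcal E)\to1$. On $\mathcal E$, $0\preceq B\preceq2I$ and $Q_{il}=\xi_i^\top B\xi_l$. Uniformly over deterministic $v,v'$,*

$$(v^\top Bv'-b_0v^\top v')1_{\mathcal E}=O_L(n^{-1/2}\|v\|\|v'\|),\qquad b_0=\frac{k'/k}{1-k'/n_2}.$$

**Proof.** By polarization, it suffices to treat a unit vector $v=v'$.

Start from $R_k=I$ and process the rows of $I_1$ in turn. Given a projection $R_h$ of rank $h$ and the next row $\xi$, obtain $R_{h-1}$ by removing the direction $R_h\xi$. If that vector is zero, remove any direction instead. Since $\|R_h\xi\|^2=h+O_L(\sqrt n)$, the probability that $\|R_h\xi\|^2<h/2$ is smaller than every power of $n$.

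Let $a_h=v^\top R_hv\in[0,1]$. Then

$$a_{h-1}=a_h-(v^\top R_h\xi)^2/h+O_L(n^{-3/2}),$$

and $(v^\top R_h\xi)^2$ has conditional mean $a_h$. So $a_{h-1}/(h-1)-a_h/h$ is a martingale difference of size $O_L(n^{-2})$, plus $O_L(n^{-5/2})$. Burkholder's inequality gives

$$a_{k'}=k'/k+O_L(n^{-1/2}).\tag{S.8}$$

Now condition on the rows in $I_1$. Let the columns of $O$ be an orthonormal basis of the range of $R_{k'}$, and put

$$\zeta_i=O^\top\xi_i,\qquad S=n_2^{-1}\sum_{i\in I_2}\zeta_i\zeta_i^\top,\qquad B=OS^{-1}O^\top.$$

We use the bound of Oliveira (2016) for independent, identically distributed isotropic vectors whose one-dimensional marginals have bounded fourth moments. If the ratio of dimension to sample size is below a suitable constant, it gives $S\succeq I/2$ with probability at least $1-2e^{-cn}$. Let $\mathcal E$ be the event that this holds and that no $R_h\xi$ was zero. The formula for $Q$ holds on $\mathcal E$.

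The rest is the standard resolvent argument, as in Bai, Miao and Pan (2007). Let $\mathcal R=(S+n^{-1}I)^{-1}$, and let $\mathcal R_i$ be the same matrix with row $i$ omitted. Their norms are at most $n$, and are $O_L(1)$ by Oliveira's bound. For a unit vector $x$, the Sherman–Morrison formula gives

$$x^\top(\mathcal R-\mathcal R_i)x=O_L(n^{-1}),\qquad \operatorname{tr}(\mathcal R-\mathcal R_i)=O_L(1).$$

By Burkholder's inequality, $x^\top\mathcal Rx$ and $n^{-1}\operatorname{tr}\mathcal R$ are within $O_L(n^{-1/2})$ of their means. Also,

$$1-n^{-1}x^\top\mathcal Rx=\sum_{i\in I_2}\frac{(x^\top\zeta_i)(\zeta_i^\top\mathcal R_ix)}{n_2+\zeta_i^\top\mathcal R_i\zeta_i}.$$

Each denominator is at least $n_2$ and equals $n_2+E\operatorname{tr}\mathcal R+O_L(\sqrt n)$. Taking expectations gives

$$Ex^\top\mathcal Rx=1+n_2^{-1}E\operatorname{tr}\mathcal R+O(n^{-1/2}).$$

Averaging over an orthonormal basis shows that the right side is $(1-k'/n_2)^{-1}+O(n^{-1/2})$. On $\mathcal E$, we have $\|\mathcal R-S^{-1}\|\le4/n$. Apply these estimates in the direction $O^\top v$, whose squared length is $a_{k'}$, and use (S.8). ∎

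Put $A=VBV^\top$ and $\Pi=VV^\top$. On $\mathcal E$, Lemma S4 gives

$$A_{jj'}=b_0\Pi_{jj'}+O_L\{(\ell_j\ell_{j'}/n)^{1/2}\},\qquad (A^2)_{jj}\le4\ell_j.\tag{S.9}$$

From the unused rows, choose disjoint sets $I,I'$ of size $n_3=\lfloor(n-k)/8\rfloor$. Assign to each $i\in I\cup I'$ its own further unused row $i^*$. Let $D_i=Q_{ii}-Q_{i^*i^*}$, and define

$$S_1=n^{-5/2}\sum_{i\in I,\,l\in I'}Q_{il}^3,\qquad S_2=n^{-5/2}\sum_{i\in I,\,l\in I'}D_iQ_{il}D_l,$$

$$S_3=n^{-3/2}\sum_{i\in I}\big(D_i^2/2-2Q_{ii^*}^2\big).$$

Condition on the rows in $I_1\cup I_2$, and suppose $\mathcal E$ holds. Let $d=(\kappa_{3j}A_{jj})_j=E(D_iz_i)$, so that $\|d\|^2\le Cn$.

*Variances.* The summands of $S_3$ are independent, with second moment $O(n^2)$. Those of $S_1$ and $S_2$ have second moment $O(n^3)$. Their conditional expectations given the rows $i,i^*$ are $\sum_j\kappa_{3j}(Az_i)_j^3$ and $D_iz_i^\top Ad$. Both have $L^2$ norm $O(n)$. The variance formula for two-sample U-statistics now shows that all three $S_h$ have conditional variance $O(1)$.

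*Means.* The three kinds of summand have conditional means

$$\sum_{j,j'}\kappa_{3j}\kappa_{3j'}A_{jj'}^3,\qquad d^\top Ad,\qquad\sum_j\kappa_{4j}A_{jj}^2.$$

We claim that, up to errors of $L^1$ norm $O(\sqrt n\,\ell_*)$ on $\mathcal E$, these equal

$$b_0^3\sqrt n\,\delta_1,\qquad b_0^3\sqrt n\,\delta_2,\qquad\pm b_0^2\sqrt n\,\delta_3.$$

For the first, (S.9) bounds the error by

$$Cn^{-1/2}\ell_*\sum_{j,j'}\Pi_{jj'}^2+Cn^{-3/2}\Big(\sum_j\ell_j^{3/2}\Big)^2\le C\sqrt n\,\ell_*.$$

For the second, let $d_0=(\kappa_{3j}\ell_j)_j$. Then $\|d_0\|^2\le Cn\ell_*$, and (S.9) gives

$$E\|d-b_0d_0\|^21_{\mathcal E}\le C\ell_*.\tag{S.10}$$

We may therefore replace $d$ by $b_0d_0$, and then apply Lemma S4 to $V^\top d_0$. For the third, the error is at most $Cn^{-1/2}\sum_j\ell_j^2$. This proves the claim.

Consequently, on $\mathcal E$,

$$S_h=c_h\delta_h+e_h+m_h,$$

where $c\le|c_h|\le C$, $E|e_h|1_{\mathcal E}\to0$, and $m_h1_{\mathcal E}$ has mean zero and bounded variance. The same representation holds for the Gaussian design, with $\delta_h=0$.

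If $\delta_h\to\infty$ along a subsequence, then $S_h$ separates the two designs, and the distance tends to one along it.

Suppose instead that $\delta_h$ tends to a finite positive limit along a subsequence. Under both designs, $S_h1_{\mathcal E}$ is then uniformly integrable, and the two means stay apart. Since $P(\mathcal E)\to1$, the distance cannot tend to zero. Together with Theorem 1(i), this proves Theorem 1(ii). ∎

### S5. Proof of Theorem 3

(i) In the Gaussian design, the power of an invariant test depends only on the population multiple correlation between $y_i$ and $P^\top x_i$. Among tests with this property, the F-test is uniformly most powerful at each level (Simaika (1941); Anderson (2003, Section 4.4)). Its power is concave in the level, so raising the level from $\alpha$ to $\alpha+o(1)$ adds only $o(1)$, uniformly. By Theorem 2, the sizes and powers of all invariant tests differ from their Gaussian-design values by a uniform $o(1)$.

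(ii) By hypothesis, $n^{-1/4}\|d_0\|\to\infty$. Choose $t>0$ with $t\|d_0\|\to\infty$ and $t^2\sqrt n\to0$. Since $\Gamma$ is invertible, we can choose $\beta$ so that $\theta=td_0/\|d_0\|$. Consider the invariant statistic

$$S_4=\frac{\sum_{i\in I}y_iD_i}{\sqrt n\,\|y\|}.$$

Given the rows in $I_1\cup I_2$, and on $\mathcal E$, the products $y_iD_i$ are independent, with mean $\theta^\top d$ and variance $O(n)$. Also, $\|y\|^2/n\to1$ in probability. Hence $S_4=O_P(1)$ under $H_0$.

Under the alternative, (S.10) gives $S_4\ge ct\|d_0\|$ with probability tending to one. The test that rejects when $S_4>(t\|d_0\|)^{1/2}$ therefore has the stated size and power.

For the F-test, note that $H$ has rank $k$ almost surely on the event $\mathcal G$ of Lemma S1. Given $X$, the numerator and denominator sums of squares are independent noncentral chi-square variables. Their noncentralities add to $\|Z\theta\|^2=o_P(\sqrt n)$, while their standard deviations have order $\sqrt n$. So the power tends to $\alpha$. ∎

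### S6. Proof of Lemma 1

Write $\Gamma^\top P=\sum_a\sqrt{\lambda_a}\,o_ag_a^\top$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues of $\Sigma$ and the $g_a$ are independent $N(0,I_k)$ vectors. Let $C_1$ be a large constant.

If $\operatorname{rank}\Gamma\le C_1k$, then $\ell_j\le\sum_ao_{aj}^2\le1$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le C_1k$, which proves the claim.

Otherwise, choose $\lambda$ so that the numbers $\pi_a=\min(\lambda_a/\lambda,1)$ sum to $C_1k$. Bernstein's inequality and a net of the unit sphere give

$$\Big\|\sum_a\pi_ag_ag_a^\top-C_1kI\Big\|\le Ck(\sqrt{C_1}+1)$$

with probability at least $1-2e^{-k}$, where $C$ is absolute. For large $C_1$, it follows that $P^\top\Sigma P\succeq k\lambda I$.

Split the projection of $e_j$ onto the span of the $o_a$ into its parts with $\lambda_a\ge\lambda$ and $\lambda_a<\lambda$. This gives

$$\ell_j\le2\sum_{\lambda_a\ge\lambda}o_{aj}^2+\frac2{k\lambda}\Big\|\sum_{\lambda_a<\lambda}\sqrt{\lambda_a}\,o_{aj}g_a\Big\|^2.$$

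The last squared norm is $\sum_{\lambda_a<\lambda}\lambda_ao_{aj}^2$ times a $\chi_k^2$ variable, and $P(\chi_k^2>8k)\le e^{-2k}$. Outside a further event of probability $me^{-2k}\le e^{-k}$, we thus have $\ell_j\le16\sum_a\pi_ao_{aj}^2$ for all $j$.

This sum is at most $C_1k\max_{a,j}o_{aj}^2$. It is also at most $\pi_1$. Since $\pi_a\ge\pi_1\lambda_a/\lambda_1$, we have $\pi_1\le C_1k\|\Sigma\|/\operatorname{tr}\Sigma$. ∎
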